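# A classification of spatially-distributed gradient laws with limited-range Delaunay interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuously differentiable objective functions of $n\ge5$ identical agents in the plane whose gradient is spatially distributed over the limited-range Delaunay graph. Up to single-agent terms, they are exactly the limits of sums of integrals over Voronoi cells. If such an objective is also of class $C^2$, or submodular, or invariant under rigid motions, then it is a multi-center function of coverage control, in a limiting sense made precise in each case. If it is of class $C^3$, the agents do not interact at all. For $n\ge8$, the $C^1$ and $C^2$ descriptions of the gradient extend to the ordinary Delaunay graph, for agents with a bounded cell and at most $n-4$ neighbors.

## Introduction

A standard way to coordinate a mobile network is to encode the task in an objective function and let each agent climb its own partial derivative. This can be implemented only if the derivative is computable from nearby agents. Cortés, Martínez and Bullo [1] formalized the requirement through maps that are *spatially distributed* over a proximity graph. They introduced the limited-range Delaunay graph, which is sparse and locally computable. They then showed that the multi-center functions
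$$\int \max_i f(|q-p_i|)\,\phi(q)\,dq$$
of coverage control and quantization [2], [3] have continuous gradients, distributed over this graph when $f$ is constant beyond half the communication range.

Here we ask the converse question: what else can a network optimize by a gradient law with the same information? The answer is that continuity of the law leaves little freedom. Under any one of three natural further assumptions, only coverage remains.

For a fixed graph, Sakurama, Azuma and Sugie [4] showed that the objectives with distributed gradients are the sums of functions on cliques. This parallels the Hammersley–Clifford theorem, which Ripley and Kelly [5] extended to point processes, and Baddeley and Møller [6] to configuration-dependent relations such as the Delaunay graph. These are the closest earlier results. They leave the clique functions arbitrary, and the resulting Delaunay energies [7] typically jump when an edge flips. Jumps are harmless in a Gibbs density, but rule out a gradient law.

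In the other direction, measures of unions of balls satisfy inclusion–exclusion formulas on the Delaunay complex [8], [9]. The quadratic Voronoi energy has also been studied as a functional on triangulations [10], and is known to be $C^2$ [11]. To our knowledge, it has not been determined which Delaunay energies are differentiable.

Our results concern objectives that are symmetric in the agents and $C^1$ on all configurations of $n\ge5$ distinct points of the plane. They are as follows.

1. The gradient is distributed over the $r$-limited Delaunay graph if and only if the objective is a local $C^1$ limit of functions $\sum_iU(p_i)+\sum_i\int_{V_i}F(q,p_i)\,dq$, with $F$ of range $r/2$. Every such objective has an exact expression through fluxes across the cell boundaries. The larger $r$-Delaunay graph supports no additional objective (Theorem 2.7).

2. Within this class, each of three conditions forces a generalized multi-center form: being $C^2$, being submodular, and being invariant under rigid motions. Being $C^3$ excludes all interaction (Theorem 3.3). In particular, four axioms characterize the limited-range multi-center functions with uniform density (Corollary 3.4).

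3. Every smooth pair potential of range $r$ extends to exactly one invariant distributed objective, up to a constant. The $r$-Gabriel graph supports no interaction. For $n\geq 8$, the $C^1$ and $C^2$ descriptions hold for the ordinary Delaunay graph at agents with a bounded cell and at most $n-4$ neighbors (Section 4).

These statements are in the spirit of Hadwiger's theorem on valuations and Choquet's theorem on hitting functionals [12], although we use neither. The proofs examine four agents on a circle. Continuity of the objective there turns it into a sum of integrals along Voronoi edges. Continuity of the gradient makes the integrand orthogonal to the self-stress of the complete graph on four points. The classical duality between stresses and strains [13] then turns the integrand into a flux.

Section 1 fixes notation. Section 2 proves the classification, and Section 3 singles out the multi-center functions. Section 4 draws consequences for design, and Section 5 lists open questions. Two lemmas on circles are proved in the appendices.

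## 1. Preliminaries

### 1.1. Four proximity graphs

Fix $r>0$ and put $R=r/2$. For a finite set $P\subset\mathbb R^2$, let $V_p$ be the Voronoi cell of $p\in P$, and write $V_i=V_{p_i}$. A closed disk is *empty* if its interior misses $P$. Following [1], two points $x,y\in P$ are neighbors in

1. the *Delaunay graph* if they lie on the boundary of an empty disk;
2. the *$r$-Delaunay graph* if, in addition, $|x-y|\le r$;
3. the *$r$-limited Delaunay graph* if they lie on the boundary of an empty disk of radius at most $R$;
4. the *$r$-Gabriel graph* if $|x-y|\le r$ and the disk with diameter $xy$ is empty.

Each graph contains the next. A configuration is *generic* if it has no three collinear points, no four cocircular points, no right angle, and no distance equal to $r$. The graphs are constant near a generic configuration. The other configurations form an algebraic set, so a segment through a generic configuration contains only finitely many of them.

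Shrinking disks gives two facts.

- **(G1)** In each graph, non-neighbors remain non-neighbors when points are added, or when the two move apart along their line.
- **(G2)** If a closed disk contains $x,y$ and its interior contains no other point of $P$, then $x,y$ are Delaunay neighbors.

### 1.2. Objective functions and distributed gradients

Let $X_n\subset(\mathbb R^2)^n$ be the set of tuples of distinct points. An *objective function* is a $C^1$ function $\mathcal H:X_n\to\mathbb R$ that is invariant under permutations of the agents. Nothing is assumed near collisions. Its gradient is *spatially distributed* over a graph if $\partial\mathcal H/\partial p_i$ is a function of $p_i$ and of the set of positions of its neighbors.

Suppose this holds for one of the last three graphs. The control of an agent with no other agent within distance $r$ is then a vector field on $\mathbb R^2$ that is locally a gradient. It therefore equals $\nabla U$ for some $U\in C^1(\mathbb R^2)$. Set
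$$H=\mathcal H-\sum_iU(p_i).$$

Extend $H$ to sets $P$ with fewer than $n$ points by placing the missing agents more than $3r$ from each other and from the convex hull of $P$. Any two such placements can be joined by moving isolated agents, so $H(P)$ is well defined. Choose the constant in $U$ so that $H(\emptyset)=0$. Then $H$ also vanishes on singletons.

We call $H$ the *interaction* of $\mathcal H$, and abbreviate $H(\{a,b\})$ to $H(ab)$, and similarly for larger sets. For distinct $x,y\in P$, put
$$\Delta_{xy}H(P)=H(P)-H(P\setminus x)-H(P\setminus y)+H(P\setminus\{x,y\}).$$
The objective is *submodular* if $\Delta_{xy}H(P)\le0$ always, that is, if additional agents bring diminishing returns.

### 1.3. Cell functions and multi-center functions

A *kernel* of range $R$ is a smooth function $F(q,p)$ on $\{q\ne p\}$ that vanishes for $|q-p|\ge R$. It is *radial* if $F(q,p)=f(q,|q-p|)$. A *cell function* is an objective
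$$\mathcal H(P)=\sum_iU(p_i)+\sum_i\int_{V_i}F(q,p_i)\,dq,\tag{1}$$
where $U$ is $C^1$ and the kernel $F$ is smooth across the diagonal. We call it a *multi-center function* if $F$ is radial. The second sum is then $\int f(q,\operatorname{dist}(q,P))\,dq$. The form considered in [1] corresponds to $f(q,s)=\phi(q)f(s)$.

For any kernel, define
$$H_F(P)=-\sum_{p\in P}\int_{\mathbb R^2\setminus V_p}F(q,p)\,dq .\tag{2}$$
On a compact set of configurations, $H_F$ coincides with a cell function. Indeed, we may cut $F$ off for small $|q-p|$ without changing (2), and then take $U(p)=-\int F(q,p)\,dq$. This preserves radiality.

The following lemma is essentially the computation in [1].

**Lemma 1.1.** *A cell function of range $R$ is $C^1$, and its gradient is spatially distributed over the $r$-limited Delaunay graph. A multi-center function with $U\in C^2$ is $C^2$.*

*Proof.* At generic configurations, differentiating integrals over moving polygons gives
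$$\frac{\partial\mathcal H}{\partial p_i}=\nabla U(p_i)+\int_{V_i}\partial_pF(q,p_i)\,dq+\sum_{j\ne i}\int_{V_i\cap V_j}\big(F(q,p_i)-F(q,p_j)\big)\frac{q-p_i}{|p_i-p_j|}\,d\ell .\tag{3}$$
Two distinct bisectors share at most one point, so the right side is continuous on $X_n$ by dominated convergence. Hence (3) holds everywhere. It involves only the part of $V_i$ within distance $R$ of $p_i$, which is determined by the limited Delaunay neighbors. If $F$ is radial, the last sum vanishes, and the same argument shows that the remaining integral is $C^1$. ∎

## 2. The structure of spatially-distributed gradients

### 2.1. An inclusion–exclusion identity

**Lemma 2.1.** *Let $\nabla\mathcal H$ be spatially distributed over one of the four graphs.*

*(i) Consider a segment in $X_n$ that contains a generic configuration and along which only agent $j$ moves. If $j$ is never a neighbor of agent $i\neq j$, then $\partial\mathcal H/\partial p_i$ is constant on the segment.*

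*(ii) Let $x,y$ be non-neighbors in a generic configuration, and move them apart along their line to $x',y'$. With the other arguments fixed,*
$$\mathcal H(x,y)-\mathcal H(x',y)-\mathcal H(x,y')+\mathcal H(x',y')=0.\tag{4}$$

*Proof.* In (i), the derivative is continuous, and it is locally constant away from finitely many points. For (ii), (G1) and (i) give $\partial_x\mathcal H(z,y)=\partial_x\mathcal H(z,y')$ for all but finitely many $z$ on the segment $xx'$. Integrate in $z$. ∎

For use in Section 4, we work with a convex open set $\Omega\subseteq\mathbb R^2$ and with functions on its subsets of size at most $N$, where $N\ge5$. Such a function is *Delaunay-local* if it is continuous on sets of each size and $\Delta_{xy}H(P)=0$ whenever $P$ is generic and $x,y$ are not Delaunay neighbors.

The functions $H_F$ are Delaunay-local. So are the edge sums
$$H^k(P)=\sum_{\{a,b\}\subset P}\int_{V_a\cap V_b}k(a,b,q)\,d\ell(q),\tag{5}$$
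where $k$ is continuous, symmetric in $a,b$, and zero for large $|q-a|$. Continuity follows as in Lemma 1.1. Up to single-agent terms, both functions are integrals of indicators of the following event: one or two given points on the boundary of a disk belong to $P$, and the disk is empty. The second difference $\Delta_{xy}$ of this indicator vanishes unless the hypothesis of (G2) holds.

**Lemma 2.2.** *A Delaunay-local function $H$ that vanishes on sets of at most three points vanishes identically.*

*Proof.* One diagonal of a generic convex quadrilateral is not a Delaunay edge. Hence $H$ vanishes on quadruples in convex position and on their limits.

Now let $m$ lie inside a triangle $abc$, the four points being generic, and let the line $cm$ meet the side $ab$ at $x_0$. Take a generic $x$ near $x_0$ and outside the triangle, and put $Y=\{a,b,c,m,x\}$. A disk through $a,b$ must contain $x$ or $m$ in its interior. A disk through $c,x$ must likewise contain $m$, $a$ or $b$. Therefore
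$$H(Y\setminus a)+H(Y\setminus b)=H(Y)=H(Y\setminus c)+H(abcm).$$
As $x\to x_0$, each of $Y\setminus a$, $Y\setminus b$ and $Y\setminus c$ tends to a triangle with an extra point on one side. Such a set is a limit of convex quadrilaterals, so $H(abcm)=0$.

A generic Delaunay graph on five or more points is planar, hence not complete. Induction and continuity finish the proof. ∎

### 2.2. Four agents near a circle

Let $x_1,\dots,x_4$ be a strictly convex quadrilateral, listed counterclockwise. Write $[ijk]$ for twice the signed area of $x_ix_jx_k$, and set
$$(\omega_1,\dots,\omega_4)=([234],-[134],[124],-[123]),\qquad \tau=\sum_i\omega_i|x_i|^2 .$$
Then $\sum\omega_i=0$ and $\sum\omega_ix_i=0$.

Let $v_l$ and $s_l$ be the center and radius of the circle through the three points other than $x_l$, and put $\pi_l(x)=|x-v_l|^2-s_l^2$. Since $\sum_i\omega_i\pi_l(x_i)=\tau$, we have
$$\pi_l(x_l)=\tau/\omega_l.\tag{6}$$
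Thus the cocircular quadruples form the smooth hypersurface $\{\tau=0\}$, on which $\nabla\tau\ne0$. The Delaunay diagonal is $x_1x_3$ for $\tau<0$ and $x_2x_4$ for $\tau>0$. The affine function $\sum_l\omega_l\pi_l$ equals $\tau$ at all four points, so it is constant. This gives
$$\sum_l\omega_lv_l=0.\tag{7}$$

Parameterize the circles through an ordered pair $(a,b)$ by the signed distance $h$ of the center to the left of the directed line $ab$. Let $(i,j,k,l)$ be an even permutation of $(1,2,3,4)$, and let $h_k,h_l$ be the parameters of $v_k,v_l$ for the pair $(x_i,x_j)$. The affine function $\pi_k-\pi_l$ vanishes on the line $x_ix_j$, and $x_k$ has height $-\omega_l/|x_i-x_j|$ over this line. Evaluating at $x_k$ gives
$$h_k-h_l=\frac{\tau\,|x_i-x_j|}{2\,\omega_k\omega_l}.\tag{8}$$

Let $H$ be Delaunay-local and $C^1$. Define
$$A=H(x_1x_2x_3)+H(x_1x_3x_4)-H(x_1x_3),\qquad B=H(x_1x_2x_4)+H(x_2x_3x_4)-H(x_2x_4),$$
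and call $K=B-A$ the *flip defect*. The value of $H$ on the quadruple is $A$ for $\tau\le0$ and $B$ for $\tau\ge0$. All three functions are $C^1$, so
$$K=0\quad\text{and}\quad\nabla K=0\qquad\text{on }\{\tau=0\}.\tag{9}$$
Moreover,
$$K=\Delta_{x_2x_4}H\ \text{ for }\tau\ge0,\qquad K=-\Delta_{x_1x_3}H\ \text{ for }\tau\le0.\tag{10}$$

For a triangle $abc$, put
$$E(a,b,c)=\pm\Big(H(abc)-\tfrac12\big(H(ab)+H(bc)+H(ca)\big)\Big),$$
with the sign of its orientation. Put $E=0$ if two arguments coincide. Then $E$ is alternating and
$$K=E(x_2,x_3,x_4)-E(x_1,x_3,x_4)+E(x_1,x_2,x_4)-E(x_1,x_2,x_3).\tag{11}$$
By (9), any points $z,a,b,c\in\Omega$ on a common circle satisfy
$$E(a,b,c)=E(z,a,b)+E(z,b,c)+E(z,c,a).\tag{12}$$

A *primitive* on a circle $C$ is an antisymmetric function $g$ on pairs in $C\cap\Omega$ such that $E(a,b,c)=g(a,b)+g(b,c)+g(c,a)$. Consider
$$g_\infty(a,b)=\tfrac12\operatorname{sgn}(h)\,H(ab).$$

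**Definition 2.3.** A $C^1$ Delaunay-local function $H$ is *admissible with range $R$* if it vanishes on sets of at most one point, $H(ab)=0$ for $|a-b|>2R$, and $g_\infty$ is a primitive on every circle of radius greater than $R$.

The last condition says that, on a triangle of circumradius greater than $R$, the value of $H$ is the sum of its values on the sides opposite acute angles.

**Lemma 2.4.** *Let $n\ge5$, and let $\nabla\mathcal H$ be spatially distributed over the $r$-Delaunay graph or the $r$-Gabriel graph. Then $\Delta_{xy}H(P)=0$ whenever $P$ is generic and $x,y$ are non-neighbors in that graph. Moreover, $H$ is admissible on $\mathbb R^2$ with range $R$.*

*Proof.* Complete $P$ with distant agents and apply (4) with $x',y'$ distant. This proves the first claim, and hence Delaunay-locality.

On a circle $C$ of radius greater than $R$, let
$$e(a,b,c)=E(a,b,c)-g_\infty(a,b)-g_\infty(b,c)-g_\infty(c,a).$$
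If $|a-b|>r$, then $H(ab)=0$ and $H(abc)=H(ac)+H(bc)$. A side on which $H$ is nonzero is then shorter than $ab$, so it is opposite an acute angle. Hence $e$ vanishes on triangles with a side longer than $r$.

The function $e$ also satisfies (12). Therefore $e(a,b,c)=e(z,c,a)$ whenever $z\in C$ and $|z-b|>r$. Taking $z$ antipodal to $b$ shows that $e(a,\cdot,c)$ is constant near $b$. It is thus constant on $C$, and it vanishes at $a$. So $e=0$. ∎

### 2.3. Representation by fluxes and cell integrals

**Proposition 2.5.** *Let $H$ be admissible on $\Omega$ with range $R$, and let $R'>R$. There is a continuous vector field $\Phi(q,p)$, defined for $p\in\Omega$ and $q\ne p$ and vanishing for $|q-p|\ge R'$, such that*
$$H(P)=\sum_{p\in P}\int_{\partial V_p}\Phi(q,p)\cdot\nu\,d\ell(q),\tag{13}$$
*where $\nu$ is the outward unit normal. If $\Omega=\mathbb R^2$ and $H$ is translation invariant, then $\Phi$ can be taken to depend only on $q-p$.*

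*Proof.* We first write $H$ as an edge sum. Lemma A.1 provides primitives $g(a,b;h)$ on all circles. They are jointly $C^1$, and equal $g_\infty$ when the radius is at least $R'$. For the point $q$ with parameter $h$ on the bisector of $ab$, define
$$k(a,b,q)=\partial_hg(a,b;h).$$
Exchanging $a$ and $b$ reverses the signs of both $g$ and $h$, so $k$ is symmetric. It is continuous and vanishes for $|q-a|\ge R'$.

Since $g(a,b;\pm\infty)=\pm\frac12H(ab)$, the edge sum (5) satisfies $H^k(ab)=H(ab)$. In a counterclockwise triangle $abc$, the Voronoi edge of $ab$ is $\{h\le h_0\}$, where $h_0$ is the parameter of the circumcircle. Its contribution is $g(a,b;h_0)+\frac12H(ab)$. Adding the three contributions gives $H^k(abc)=H(abc)$. Continuity covers collinear triples. Lemma 2.2, applied to $H-H^k$, yields $H=H^k$.

Next we use the second half of (9). Expand each term of (11) with the primitive on its own circumcircle. Each of the six pairs occurs twice. In the notation of (8), the pair $\{i,j\}$ contributes $g(x_i,x_j;h_k)-g(x_i,x_j;h_l)$. As the quadruple approaches a cocircular one with center $v$, equation (8) gives
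$$K=\frac{\tau}{2\,\omega_1\omega_2\omega_3\omega_4}\Big(\sum_{i<j}\omega_i\omega_j\,|x_i-x_j|\,k(x_i,x_j,v)+o(1)\Big).$$
By (9), $K=o(\tau)$. Hence, on each circle with center $v$, the function $\kappa(a,b)=|a-b|\,k(a,b,v)$ satisfies
$$\sum_{i<j}\omega_i\omega_j\,\kappa(x_i,x_j)=0\tag{14}$$
for all quadruples in $\Omega$.

Lemma B.1 now gives a continuous field $\Phi$, vanishing for $|q-p|\geq R'$, with
$$k(a,b,q)=\big(\Phi(q,a)-\Phi(q,b)\big)\cdot\frac{b-a}{|b-a|}.$$
The right side is the sum of the two outward flux densities across $V_a\cap V_b$, which proves (13). The final assertion follows from the final assertions of the two lemmas. ∎

Ordinary convolution on $X_n$ would destroy locality. We average over similarities instead, since they preserve Voronoi diagrams. Identify $\mathbb R^2$ with $\mathbb C$. Let $\eta$ be a smooth probability measure on the maps $\sigma(z)=\lambda z+b$, compactly supported in $\{|\lambda|>1\}$, and put
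$$H^\eta(P)=\int H(\sigma P)\,d\eta(\sigma).$$
If $H$ is $C^j$, then so is $H^\eta$, and $H^\eta\to H$ locally in $C^j$ as the support of $\eta$ shrinks to the identity. Averaging also preserves submodularity.

**Lemma 2.6.** *Let $H$ be admissible on $\Omega$ with range $R$. Let $\Omega'=\Omega=\mathbb R^2$, or let $\Omega'$ be a disk with closure in $\Omega$. For $\eta$ supported near the identity, there is a kernel $F$ of range $R$ such that $H^\eta=H_F$ on subsets of $\Omega'$.*

*Proof.* Apply Proposition 2.5 with $R'=R\min_{\operatorname{supp}\eta}|\lambda|$. Then $H^\eta$ has the form (13) with the field
$$\Phi^\eta(q,p)=\int\bar\lambda\,\Phi(\sigma q,\sigma p)\,d\eta(\sigma),$$
which vanishes for $|q-p|\ge R$. For $q\neq p$, the map $\sigma\mapsto(\sigma q,\sigma p)$ is a diffeomorphism onto the set of pairs of distinct points, and it depends smoothly on $(q,p)$. Using it as a change of variables shows that $\Phi^\eta$ is smooth. The divergence theorem on $\mathbb R^2\setminus V_p$ gives the claim with $F=\operatorname{div}_q\Phi^\eta$. If $\Omega'$ is a disk, we also cut $F$ off in $p$ outside $\Omega'$. ∎

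**Theorem 2.7 (Classification).** *For an objective function $\mathcal H$ of $n\ge5$ agents, the following are equivalent:*

*(i) $\nabla\mathcal H$ is spatially distributed over the $r$-limited Delaunay graph;*

*(ii) $\nabla\mathcal H$ is spatially distributed over the $r$-Delaunay graph;*

*(iii) $\mathcal H$ is a limit, in $C^1$ on compact subsets of $X_n$, of cell functions of range $r/2$.*

*In that case $\mathcal H=\sum_iU(p_i)+H$, and $H$ has an exact representation (13) for every $R'>r/2$.*

*Proof.* Any set of agents that includes the limited Delaunay neighbors of $p_i$ determines the part of $V_i$ within distance $R$ of $p_i$. It therefore determines which of those agents are such neighbors. Hence (i) implies (ii).

Under (ii), Lemma 2.4 and Proposition 2.5 give (13). Lemma 2.6 gives kernels with $H_F\to H$ locally in $C^1$. Cutting them off near the diagonal, as in Section 1.3, along an exhaustion of $X_n$ yields (iii).

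Finally, suppose agent $i$ has the same position and the same limited Delaunay neighbors in two configurations. By Lemma 1.1, its partial derivative is the same in both for every cell function of range $r/2$. This equality passes to the limit, so (iii) implies (i). ∎

## 3. Characterizations of multi-center functions

The flip defect of a cell function vanishes to second order. We now show that radiality corresponds to vanishing to third order.

For a radial kernel $f$, put $m=-\partial_sf$, and let $D(q,s)$ be the closed disk with center $q$ and radius $s$. Substituting $f(q,s)=\int_s^Rm(q,t)\,dt$ in (2) gives
$$H_f(P)=-\iint\big(\#(P\cap D(q,s))-1\big)_+\,m(q,s)\,dq\,ds.\tag{15}$$

**Lemma 3.1.** *The flip defect of $H_F$ is smooth. Let a quadruple with $\tau>0$ approach a quadruple on the circle with center $v$ and radius $s$. Then*
$$K=a\Big(\sum_i\omega_iF(v,x_i)+o(1)\Big),\tag{16}$$
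*where $a/\tau^2$ stays between two positive constants. If $F=f$ is radial, then*
$$K=-b\,\big(m(v,s)+o(1)\big),\tag{17}$$
*where $b/\tau^3$ stays between two positive constants.*

*Proof.* On pairs and non-collinear triples, $H_F$ is locally a sum of integrals of smooth, compactly supported functions over the plane, half-planes and wedges. So $K$ is smooth.

Write $d_i=|q-x_i|$. By (10), $K=\Delta_{x_2x_4}H_F$. Taking this second difference cell by cell gives
$$K=\sum_i(-1)^{i+1}\int_{T_i}F(q,x_i)\,dq,$$
where
$$T_1=\{\max(d_2,d_4)<d_1<d_3\},\qquad T_2=\{d_4<d_2<\min(d_1,d_3)\}.$$
The set $T_3$ is obtained from $T_1$ by exchanging $1$ and $3$, and $T_4$ from $T_2$ by exchanging $2$ and $4$.

By convexity of the quadrilateral and (6), $T_i$ is the triangle with vertices $v_j$, $j\ne i$. Its sides are perpendicular to the three segments issuing from $x_i$, and by (8) their lengths are comparable to $\tau$. By (7), the four areas are proportional to the numbers $|\omega_i|$. This proves (16).

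In the radial case, (15) shows that $-K$ is the integral of $m$ over the disks that contain $x_2,x_4$ and neither of $x_1,x_3$. For a disk $D(q,t)$, the four quantities $\omega_i(|x_i-q|^2-t^2)$ are affine in $(q,|q|^2-t^2)$. Any three of them are coordinates, and their sum is $\tau$. The disks in question are those for which all four are positive. They form a simplex of volume comparable to $\tau^3$, which shrinks to $D(v,s)$. ∎

**Lemma 3.2.** *Let $F$ be a kernel of range $R$.*

*(i) If $K=o(\tau^2)$ at a dense set of cocircular quadruples in an open set $\Omega'$, then $F(q,\cdot)$ agrees with an affine function on each circle in $\Omega'$ centered at $q$.*

*(ii) If $F(q,\cdot)$ is affine on every circle centered at $q$, for all $q$, then $H_F=H_f$ for a radial kernel $f$ of range $R$.*

*(iii) If $K=o(\tau^3)$ at a dense set of cocircular quadruples in the plane, then $H_F=0$.*

*Proof.* In (i), equation (16) and continuity give $\sum\omega_iF(q,x_i)=0$ for all quadruples on the circle. So the affine function that matches $F(q,\cdot)$ at three points matches it at every fourth point.

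In (ii), write $F(q,p)=F_0(q,s)+Y(q,s)\cdot(p-q)$ with $s=|q-p|$. The functions $F_0$ and $Y$ are given by Fourier coefficients on the circle. They are therefore smooth, and they vanish for $s\ge R$. Put $Z(q,s)=\int_s^RY(q,t)\,t\,dt$. Then
$$\operatorname{div}_q\big[Z(q,|q-p|)\big]=(\operatorname{div}Z)(q,s)+Y(q,s)\cdot(p-q),$$
where $\operatorname{div}Z$ is taken at fixed $s$. The fluxes of $Z(q,|q-p|)$ cancel across every Voronoi edge, so this divergence contributes nothing to (2). Take $f=F_0-\operatorname{div}Z$.

In (iii), the first two parts give $H_F=H_f$, and (17) gives $m=0$. ∎

**Theorem 3.3 (Rigidity).** *Let $n\ge5$, and let $\mathcal H$ be an objective function whose gradient is spatially distributed over the $r$-limited Delaunay graph.*

*(i) $\mathcal H$ is $C^2$ if and only if it is a local $C^2$ limit of multi-center functions of range $R$ with $U\in C^2$. If $\mathcal H$ is $C^3$, then $\mathcal H=\sum_iU(p_i)$.*

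*(ii) $\mathcal H$ is submodular if and only if there is a positive Radon measure $\mu$ on the space $\mathbb R^2\times(0,R]$ of disks such that*
$$\mathcal H(P)=\sum_iU(p_i)-\int\big(\#(P\cap D)-1\big)_+\,d\mu(D)\quad\text{for almost every }P.\tag{18}$$

*(iii) If $\mathcal H$ is invariant under translations and rotations, there are a unique constant $c$ and a unique continuous function $\alpha$ on $(0,\infty)$, vanishing on $[R,\infty)$, such that*
$$\mathcal H(P)=c+\sum_{i<j}|p_i-p_j|\int_{V_i\cap V_j}\alpha(|q-p_i|)\,d\ell.\tag{19}$$
*Moreover, $\mathcal H$ is a local $C^1$ limit of functions $c_k+\int f_k(\operatorname{dist}(q,P))\,dq$, where each $f_k$ is smooth and vanishes on $[R,\infty)$.*

*Proof.* By Lemmas 2.4 and 2.6, $H^\eta=H_F$ for a kernel $F$. Near a cocircular quadruple, $H^\eta=A+1_{\{\tau>0\}}K$ with $A$ and $K$ smooth.

We begin with (i). If $\mathcal H$ is $C^2$, then so are $U$ and $H^\eta$, which forces $K=O(\tau^3)$. Lemma 3.2 gives $H^\eta=H_f$ with $f$ radial. Letting $\eta$ concentrate at the identity, and cutting off near the diagonal, gives the required approximation. The converse follows from Lemma 1.1. If $\mathcal H$ is $C^3$, then $K=O(\tau^4)$. Hence $H^\eta=0$ for all $\eta$, and $H=0$.

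For (ii), suppose $H$ is submodular. Then so is $H^\eta$, and (10) gives $\tau K\le0$. By (9), $K$ is $\tau^2$ times a smooth function. That function is nonpositive for $\tau>0$ and nonnegative for $\tau<0$, so $K=O(\tau^3)$. Thus $H^\eta=H_f$ with $f$ radial, and (17) shows that $m\ge0$.

Take a sequence of measures $\eta$ concentrating at the identity. By (15), the disks containing two given points $a,b$ in their interior have $m$-mass at most $-H^\eta(ab)$, which stays bounded. These open sets cover the space of disks. Hence a subsequence of the measures $m\,dq\,ds$ converges vaguely to a Radon measure $\mu$.

By Fubini's theorem, for almost every $P$ the circles through points of $P$ form a $\mu$-null set. For such $P$, the integrand in (18) is bounded, compactly supported and continuous $\mu$-almost everywhere. So (15) passes to the limit. Conversely, $j\mapsto-(j-1)_+$ is concave. Thus (18) gives submodularity almost everywhere, and continuity gives it everywhere.

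For (iii), invariance forces $\nabla U=0$. Proposition 2.5 represents $H$ by a field that depends only on $q-p$. Averaging it over rotations, we may assume that
$$\Phi(q,p)=\alpha(s)(q-p)+\beta(s)(q-p)^\perp,\qquad s=|q-p|.$$
The fluxes of the second term cancel on each edge, and the first term gives (19). For two agents at distance $d$,
$$H(ab)=d\int_{-\infty}^\infty\alpha\Big(\sqrt{d^2/4+h^2}\Big)\,dh.\tag{20}$$
The Abel transform is injective on continuous functions of bounded support on any half-line $[s_0,\infty)$ with $s_0>0$ [14]. Therefore $\alpha$ is unique, and it vanishes on $[R,\infty)$. The constant $c$ is the value of $\mathcal H$ on widely separated agents.

Finally, averaging $H$ over dilations of ratio slightly larger than one replaces $\alpha$ by smooth functions $\alpha_k\to\alpha$. By the divergence theorem, the averages equal $H_{f_k}$ with $f_k=2\alpha_k+s\alpha_k'$. Cutting $f_k$ off near $s=0$ completes the proof. ∎

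Formula (19) is the multi-center function with performance $f=2\alpha+s\alpha'$, understood as a distribution. Combining invariance with submodularity makes $f$ a monotone function.

**Corollary 3.4.** *Let $n\ge5$. A function $\mathcal H$ on $X_n$ is an objective function that is*

- *(a) spatially distributed, in its gradient, over the $r$-limited Delaunay graph,*
- *(b) invariant under translations and rotations,*
- *(c) submodular, and*
- *(d) bounded,*

*if and only if*
$$\mathcal H(P)=c+\int_{\mathbb R^2}\max_i f(|q-p_i|)\,dq,$$
*where $f$ is non-increasing on $(0,\infty)$, vanishes on $(R,\infty)$, and satisfies $\int_0^Rf(s)\,s\,ds<\infty$.*

*Proof.* Assume (a)–(d). The functions $H_{f_k}$ above, before the cutoff, are submodular. By (17), each $f_k$ is non-increasing. Their distributional limit $f=2\alpha+s\alpha'$ is therefore a non-increasing, nonnegative function. Hence $\alpha$ is locally Lipschitz, and the divergence theorem gives (2) with this $f$. As $|a-b|\to0$, the quantity $-H(ab)$ increases to $\int f(|q|)\,dq$, which is finite by (d). The formula follows.

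Conversely, properties (b)–(d) are immediate. Smooth $f$ by dilations, to obtain $f_k\to f$ in $L^3_{\rm loc}(0,\infty)$ with $f_k=0$ on $[R,\infty)$. By (3) and the divergence theorem,
$$\frac{\partial H_{f_k}}{\partial p_i}=-\int_{\partial V_i}f_k(|q-p_i|)\,\nu\,d\ell.\tag{21}$$
On a line at distance $a$ from $p_i$ we have $d\ell=s(s^2-a^2)^{-1/2}ds$. This weight is bounded in $L^{3/2}(a,R)$, uniformly in $a$. By Hölder's inequality, (21) converges uniformly on compact sets. The values converge too. So $\mathcal H$ is $C^1$, and Theorem 2.7 gives (a). ∎

**Remarks 3.5.**

1. When the disks containing any given point have finite mass, (18) equals $\mu\{D:D\cap P\ne\emptyset\}$ plus single-agent terms. A submodular objective in our class is thus a superposition of the area problems of [1].

2. The class in Theorem 2.7 contains objectives to which the rigidity conclusions do not apply. If $F(q,\cdot)$ is not affine on some circle centered at $q$, the proof above shows that $H_F$ is neither $C^2$ nor submodular.

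3. The assumption $n\ge5$ cannot be dropped. Take a small triangle with a fourth agent inside, so that the limited Delaunay graph is complete. A symmetric smooth bump function near this configuration has a distributed gradient on $X_4$, and it violates Theorem 3.3(i). •

## 4. Consequences for the design of coordination laws

### 4.1. Extending a pair potential

Interactions are often designed for two agents and then summed over all pairs within range, which requires the full disk graph. There is exactly one invariant way to extend them on the limited Delaunay graph.

**Proposition 4.1.** *Let $n\ge5$, and let $w$ be smooth on $(0,\infty)$ and zero on $[r,\infty)$. Up to a constant, exactly one objective function is invariant under rigid motions, has a gradient distributed over the $r$-limited Delaunay graph, and satisfies $H(ab)=w(|a-b|)$. It is $H_f$, with*
$$f(s)=-\frac2\pi\int_0^\infty w''(2s\cosh u)\,du .$$
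*Its gradient is given by (21) with $f$ in place of $f_k$.*

*Proof.* Uniqueness follows from (19) and (20). For $H_f$, the two-agent value at distance $d$ is $-2\int_{\{q_1>d/2\}}f(|q|)\,dq$. Its derivative in $d$ is $\int f(\sqrt{d^2/4+h^2})\,dh$. Abel's inversion formula [14] shows that this equals $w'(d)$ for the stated $f$, which is a kernel of range $R$. Both two-agent potentials vanish at $d=r$, so they agree. ∎

### 4.2. A sparser graph

The limited Delaunay graph lies between the $r$-Gabriel and $r$-Delaunay graphs. By Theorem 2.7, passing to the larger graph gains nothing. Passing to the smaller one loses all interaction.

**Proposition 4.2.** *If $n\ge5$ and the gradient of an objective function $\mathcal H$ is spatially distributed over the $r$-Gabriel graph, then $\mathcal H=\sum_iU(p_i)$.*

*Proof.* Consider the convex quadrilaterals in which each diagonal subtends an obtuse angle at one of the other vertices. Neither diagonal is a Gabriel edge, so $K=0$ by Lemma 2.4 and (10). This set of quadrilaterals is open and invariant under similarities, so the flip defect of $H^\eta$ also vanishes on it. It contains every cocircular quadruple in which neither diagonal is a diameter. Lemmas 2.6 and 3.2(iii) give $H^\eta=0$, and hence $H=0$. ∎

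### 4.3. Unlimited range

In the ordinary Delaunay graph, agents cannot be isolated. We use three of them to screen off the others instead.

**Theorem 4.3.** *Let $n\ge8$, and let $\mathcal H$ be an objective function whose gradient is spatially distributed over the Delaunay graph. Let $\Gamma\subset X_n$ be a compact set on which agent $1$ has a bounded cell and at most $n-4$ neighbors. Then there are cell functions $\mathcal H_k$ of finite range such that*
$$\frac{\partial\mathcal H_k}{\partial p_1}\longrightarrow\frac{\partial\mathcal H}{\partial p_1}\quad\text{uniformly on }\Gamma.$$
*If $\mathcal H$ is $C^2$, they can be taken to be multi-center functions.*

*Proof.* For configurations in $\Gamma$, the empty disks through $p_1$ lie in a fixed compact set. Choose an open disk $\Omega'$ containing this set, and an open disk $\Omega$ containing $\overline{\Omega'}$. Choose a generic triple $Z$ whose triangle contains $\overline\Omega$ in its interior.

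Every half-plane that meets $\overline\Omega$ has a point of $Z$ in its interior. By compactness, there is $R_0>\operatorname{diam}\Omega$ such that the same holds for every disk of radius greater than $R_0$ that meets $\Omega$. Let $O$ be the exterior of a large disk, at distance more than $2R_0$ from $\Omega\cup Z$.

Consider configurations $Z\cup S\cup Y$ of $n$ agents with $S\subset\Omega$ and $Y\subset O$. No agent of $S$ is a neighbor of an agent of $Y$. Lemma 2.1(i), continuity, and connectedness of the configuration spaces give, for each value of $\#S\le n-3$,
$$\mathcal H(Z\cup S\cup Y)=H'(S)+J(Y).$$

Let $x,y\in S$ be non-neighbors in $S\cup Z$. This is an open condition, since the relevant empty disks have bounded radii. Move the two points apart along their line to $x',y'\in O$. By (4) and continuity,
$$\Delta_{xy}H'(S)=-\Delta_{x'y'}J(Y\cup\{x',y'\}).$$
Thus the left side depends only on $\#S$ and on the line $xy$. By Lemma 2.1(i), its derivatives in $x$ and $y$ vanish, so it is locally constant as a function of the line.

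For $\#S\ge3$, every line meeting $\Omega$ occurs, because we can place a third agent between $x$ and $y$. These lines form a connected set. Hence the left side depends only on $\#S$. Adding constants to $H'$ successively on sets of size $3,4,\dots$, we make it zero.

Subtract a constant and single-agent terms from $H'$, to obtain a function $H$ that vanishes on sets of at most one point. It is $C^1$ and Delaunay-local on $\Omega$, with $N=n-3\ge5$. A triangle in $\Omega$ with circumradius greater than $R_0$ is obtuse, and the ends of its longest side are non-neighbors in the presence of $Z$. So its value is the sum of the values on the other two sides. Thus $H$ is admissible with range $R_0$.

For a configuration in $\Gamma$, let $S$ consist of $p_1$ and its neighbors. Then $S\subset\Omega'$ and $\#S\le n-3$. Agent $1$ has the same neighbors in the original configuration, in $S$, and in $Z\cup S\cup Y$. Therefore $\partial\mathcal H/\partial p_1=\partial H'(S)/\partial p_1$. Lemma 2.6 and Section 1.3 approximate this derivative uniformly by those of cell functions. By (3), each of those derivatives is the same in $S$ and in the original configuration.

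If $\mathcal H$ is $C^2$, then so is $H^\eta$. By Lemma 3.2(i), its kernel is affine on all circles in $\Omega'$, and this survives the cutoff near the diagonal. On $\Gamma$, formula (3) for agent $1$ then involves the kernel only near a compact family of circles in $\Omega'$. Multiply the kernel by a smooth function of $(q,|q-p|)$ that equals one near this family and is compactly supported among the circles in $\Omega'$. The derivative on $\Gamma$ is unchanged, and Lemma 3.2(ii) replaces the resulting kernel by a radial one. ∎

## 5. Conclusions and future work

For five or more identical agents in the plane, the continuous gradient laws available on the limited-range Delaunay graph are those generated by single-agent terms and integrals over Voronoi cells. Second-order smoothness, diminishing returns, or Euclidean symmetry each reduce them to coverage laws. A task outside this class requires more information, a discontinuous law, or a law that is not a gradient.

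Several cases remain open: (1) agents with unbounded cells or more than $n-4$ neighbors in the ordinary Delaunay graph, (2) objectives defined only on a bounded environment, where boundary terms may appear, (3) heterogeneous agents and multi-hop information, and (4) higher dimensions, where Delaunay graphs have arbitrarily large cliques.

## Appendix A. Differentiable primitives on circles

**Lemma A.1.** *Let $H$ be admissible on $\Omega$ with range $R$, and let $R'>R$. There are primitives $g_C$, jointly $C^1$ in the circle $C$ and the distinct points $a,b\in C\cap\Omega$, that equal $g_\infty$ when the radius is at least $R'$. If $\Omega=\mathbb R^2$ and $H$ is translation invariant, they can be chosen translation invariant.*

*Proof.* By (12), $E(z,\cdot,\cdot)$ is a primitive, but it may be singular at $z$. We combine two base points to remove the singularity.

For $C$ near a given circle, choose distinct points $z_\pm\in C\cap\Omega$ at fixed polar angles. Choose smooth functions $\chi_\pm$ of the polar angle, with $\chi_++\chi_-=1$ and $\chi_\pm=0$ near $z_\pm$. Define
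$$g(a,b)=E(z_+,a,b)+\chi_-(a)E(z_+,z_-,a)-\chi_-(b)E(z_+,z_-,b).$$
The last two terms cancel around a triangle, so $g$ is a primitive.

To check regularity at $(a,b)$, pick $z\in C\cap\Omega$ different from $a,b,z_\pm$, and write $\langle x,y\rangle=E(z,x,y)$. By (12),
$$g(a,b)=\langle a,b\rangle+\psi(a)-\psi(b),\qquad \psi(a)=\chi_+(a)\langle z_+,a\rangle+\chi_-(a)\big(\langle z_-,a\rangle+\langle z_+,z_-\rangle\big).$$
Every term is $C^1$ near $(C,a,b)$, because $\chi_\pm$ vanishes near $z_\pm$.

On circles of radius greater than $R$, the primitive $g_\infty$ is $C^1$, since $H(ab)=0$ when $h$ is near zero. Cover the remaining circles by neighborhoods as above, on which the radius is less than $R'$. Convex combinations of primitives are primitives, so a partition of unity on the space of circles finishes the construction. If $\Omega=\mathbb R^2$, one choice of angles serves for all circles, and the partition can depend on the radius alone. ∎

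## Appendix B. From stresses to vector fields

The algebra in the next lemma is standard in rigidity theory [13]. The numbers $\omega_i\omega_j$ form the self-stress of the complete graph on four points.

**Lemma B.1.** *Let $\kappa_C(a,b)$ be symmetric and jointly continuous for distinct $a,b\in C\cap\Omega$. Suppose that it satisfies (14) on every circle and vanishes when the radius is at least $R'$. Then there is a jointly continuous field $\Phi_C(a)$, vanishing for those radii, such that*
$$\kappa_C(a,b)=\big(\Phi_C(a)-\Phi_C(b)\big)\cdot(b-a).\tag{22}$$
*If $\Omega=\mathbb R^2$ and $\kappa$ is translation invariant, then $\Phi$ can be chosen translation invariant.*

*Proof.* For any field $\Phi$, the right side of (22) satisfies (14), because $\sum_j\omega_j(x_j-x_i)=0$ for each $i$.

Near a given circle, choose $z_1,z_2,z_3\in C\cap\Omega$ at fixed polar angles. Set $\Phi(z_1)=0$, and take $\Phi(z_2)$ parallel to $z_2-z_1$ so that (22) holds for this pair. Any other point $a$ of the circle is not collinear with $z_1,z_2$. Hence the equations for $(a,z_1)$ and $(a,z_2)$ determine $\Phi(a)$.

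The difference of the two sides of (22) satisfies (14) and vanishes on pairs containing $z_1$ or $z_2$. Apply (14) to $z_1,z_2,a,b$. All $\omega_i$ are nonzero, so the difference also vanishes on $(a,b)$.

Continuity is clear away from $z_1,z_2$. Near $z_1$, the value $\Phi(a)$ solves the nonsingular system given by the pairs $(a,z_2)$ and $(a,z_3)$, so it is continuous there. The same argument applies near $z_2$. The construction is linear in $\kappa_C$, and a partition of unity on the space of circles makes it global. If $\Omega=\mathbb R^2$, no partition is needed. ∎

In Proposition 2.5, $\Phi(q,p)$ denotes $\Phi_C(p)$ for the circle $C$ with center $q$ that passes through $p$.
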